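# Asymptotically exact minimax prediction in active learning for approximately linear models

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Approximate linearity; experimental design; importance weighting; leverage; minimax risk; sequential sampling; van Trees inequality.

*MSC 2020:* Primary 62K05, 62C20; secondary 62G35, 62L05

*Abstract:* Suppose that a regression response lies within $L^2$-distance $\tau$ of a linear model. Nie, Wiens & Zhai (2018) found the best sampling density for importance weighted least squares; its maximum integrated mean squared error is asymptotically $\tau^2+V_0/n$. We keep their loss and their neighbourhood, and solve the problem over all sequential sampling schemes and all predictors. The minimax risk is $\tau^2+V_*/n+o(1/n)$, where $V_*$ is obtained by subtracting an explicit log-determinant integral from the normalizing factor in their problem. We characterize the cases in which $V_*=V_0$. In all other cases their procedure is strictly improved, and the ratio $V_0/V_*$ can be arbitrarily large. The optimum is reached by one batch of random sampling and a predictor that is linear in the responses but leaves the fitted model. No procedure that predicts within the model can improve on $V_0$.

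## 1. INTRODUCTION AND SUMMARY

In this article we ask how accurately a response $\mu(x)=E[Y|x]$ can be predicted, over a population with density $q$, by an investigator who may choose $n$ inputs to be labelled. A linear model is available, but it is trusted only to the extent that
$$\mu(x)=f'(x)\theta+\psi(x),\qquad \int f\psi\,q\,dx=0,\qquad \int\psi^2q\,dx\le\tau_n^2. \tag{1}$$
The loss is the integrated mean squared error (IMSE) of the predictions.

Design for such neighbourhoods goes back to Huber (1975), and weights that remove the asymptotic bias were derived by Wiens (2000). Closest to our work is Theorem 1 of Nie, Wiens & Zhai (2018), henceforth NWZ. For $\tau_n=\tau$, they sample independently from a density $p$, fit the model by least squares with weights $q/p$, and find the $p$ that minimizes the coefficient of $1/n$ in the maximum IMSE. We call the minimum $V_0$. Azriel (2023) gave an equation for the tuning constant of this density, and determined when it reduces to leverage sampling.

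Other work enlarges the class of sampling schemes. Waite & Woods (2022) and Wiens (2024) study randomized robust designs, and Sabato & Munos (2014) sample sequentially. Chen & Price (2019), Dereziński et al. (2019) and Dereziński, Warmuth & Hsu (2022) use dependent sampling to obtain excess error of order $d/n$ with $d$ regressors. Kong, Yang & Zhong (2026) select from a finite pool after averaging over the misspecification. All of these predict with a member of the fitted model.

We remove the restrictions on both the sampling and the predictor. Theorem 1 gives the exact coefficient $V_*$ of $1/n$ in the minimax risk, and procedures that attain it. Theorem 2 shows that $V_0$ is the best possible coefficient for predictions within the model, and says exactly when $V_*<V_0$.

The source of the gain is simple. Let $f_1$ be a regressor of unit norm, and let $h$ be a function of unit norm orthogonal to the model. When $\mu=h$, an unbiased fit makes the systematic error $h$. A predictor that may leave the model can make the error $h\cos\epsilon+f_1\sin\epsilon$ instead. The norm of the error is unchanged, while the variance can fall at first order in $\epsilon$. We find the best combination of such rotations and prove that nothing more can be gained.

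Several ingredients have precedents. Karson, Manson & Hader (1969) estimate a larger model and map the estimate back to the smaller one. Predictors outside the model are known to improve distribution-free bounds in passive learning (Forster & Warmuth 2002; Vaškevičius & Zhivotovskiy 2023). The matrix square root in Lemma 2 is akin to those in minimax linear estimation over ellipsoids (Läuter 1975). Our lower bound combines a nearly Gaussian prior, as in Pinsker (1980) and Belitser & Levit (1995), the van Trees inequality (Gill & Levit 1995), and independent perturbations on small cells, as in Bakhvalov (1959). To our knowledge the constant $V_*$ and its minimax property are new.

The problems are stated in Section 2 and solved in Section 3. Section 4 contains examples, and all proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Let $q$ be a Lebesgue density on the input space $\chi$. We write $E_q$ for integration against $q$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(q)$. The Euclidean norm is $|\cdot|$, and for operators $\|\cdot\|$ is the operator norm. Suprema over $x$ are essential suprema, and $0/0=0\cdot\infty=0$.

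The $d$ regressors are square integrable and are normalized so that $E_q[ff']=I_d$. The leverage is $s(x)=|f(x)|^2$, assumed positive almost everywhere. It need not be bounded. Let $\mathcal F$ be the span of the regressors, $P$ the orthogonal projection onto $\mathcal F$, and $\Pi=I-P$. Then (1) describes the square integrable Borel functions $\mu$ with $\|\Pi\mu\|\le\tau_n$.

We observe $Y_i=\mu(x_i)+\varepsilon_i$ for $i=1,\dots,n$. The errors are i.i.d., with mean zero and variance $\sigma^2>0$. We assume that
$$\tau_n\to\tau\in[0,\infty),\qquad n\tau_n^2\to\infty, \tag{2}$$
and put $\nu=\tau^2/(\sigma^2+\tau^2)$. The setting of NWZ's theorem is $\tau_n=\tau>0$, and the case $\tau=0$ gives a meaning to its endpoint $\nu=0$.

A *procedure* chooses each $x_i$ as a measurable function of $Y_1,\dots,Y_{i-1}$ and an independent random seed. It then returns a predictor $\hat\mu\in L^2(q)$, measurable in the seed and the data. It may depend on $q$, $f$, $\sigma$ and $\tau_n$. Define
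$$\mathrm{IMSE}(\mu)=\mathbb E\|\hat\mu-\mu\|^2,\qquad R_n=\inf_{\text{procedures}}\ \sup\ \mathrm{IMSE}(\mu),$$
where the supremum is over (1) and over the error distributions. Let $R_n^0$ be the same quantity for procedures with $\hat\mu\in\mathcal F$. Our results are unchanged if the errors are known to be normal. We address two problems.

Q1) Find $\lim n(R_n-\tau_n^2)$, and procedures attaining it.

Q2) Find $\lim n(R^0_n-\tau_n^2)$, and decide when the two limits differ.

We first restate the known solution, for a general function in place of the leverage. Let $\mathcal S$ be the set of positive Borel functions with finitely many values. For $\ell\ge0$ with $0<E_q[\ell]<\infty$, put
$$L(a)=\sigma^2E_q[a]+\tau^2\sup_x a(x),\qquad \mathcal V(\ell)=\inf_{a\in\mathcal S}L(a)\,E_q[\ell/a].$$
If $p\propto sq/a$, then $L(a)E_q[s/a]$ is $\sigma^2+\tau^2$ times the loss $\mathcal L_1(p;\nu)$ of NWZ. The next lemma is essentially their Theorem 1, with the tuning equation of Azriel (2023).

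**Lemma 1.** *Let $\Omega=\{\omega:\omega\ge\sigma,\ E_q[\omega^2]\le\sigma^2+\tau^2\}$. Let $k$ solve $E_q[\max(\sigma^2,k^2\ell)]=\sigma^2+\tau^2$, with $k=0$ if $\tau=0$. Set*
$$\omega_\ell=\max(\sigma,k\sqrt\ell),\qquad S=E_q[\omega_\ell\sqrt\ell],\qquad a_\ell=S\sqrt\ell/\omega_\ell .$$
*Then $E_q[\ell/a_\ell]=1$ and*
$$\mathcal V(\ell)=L(a_\ell)=S^2=\max_{\omega\in\Omega}\big(E_q[\omega\sqrt\ell]\big)^2 .$$
*Moreover $\mathcal V(\ell)\le L(a)E_q[\ell/a]$ for every positive Borel function $a$.*

Thus the minimax density of NWZ is $sq/a_s$, and its loss is
$$V_0=\mathcal V(s)=\inf_{a\in\mathcal S}L(a)\,E_q[s/a]. \tag{3}$$

## 3. SOLUTIONS

### 3.1. Solution to Q1): unrestricted predictors

The factor $E_q[s/a]$ in (3) is to be replaced by
$$\Phi(a)=E_q\Big[\frac sa\Big]-\frac2\pi\int_0^\infty\log\frac{\det E_q\Big[\dfrac{a^2ff'}{1+t^2a^2}\Big]}{\Big|\det E_q\Big[\dfrac{a\,ff'}{1+\mathrm{i}ta}\Big]\Big|^2}\,dt,\qquad \mathrm i=\sqrt{-1}. \tag{4}$$

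To interpret (4), consider predictors whose mean is $A\mu$ for a linear operator $A$. Let $\mathcal A$ be the convex set of Hilbert–Schmidt operators on $L^2(q)$ with
$$Au=u\quad(u\in\mathcal F),\qquad \|I-A\|\le1 .$$
For these, $\|A\mu-\mu\|\le\|\psi\|$. If $(Au)(y)=\int K_A(y,x)u(x)q(x)\,dx$, define the *generalized leverage*
$$\ell_A(x)=\|K_A(\cdot,x)\|^2.$$
The procedure of NWZ corresponds to $A=P$, for which $\ell_P=s$.

Fix $a\in\mathcal S$ and call its level sets *strata*. Let $\mathcal H$ be spanned by the products of the regressors with the indicators of the strata. Let $e(x)$ be the vector of an orthonormal basis of $\mathcal H$ whose first $d$ entries are $f(x)$. Partition $N=E_q[ee'/a]$ into blocks, with $N_{11}$ of order $d$, and put
$$G=(N_{22}^2+N_{21}N_{12})^{1/2},\qquad T=\begin{pmatrix}0&N_{12}G^{-1}\\0&N_{22}G^{-1}\end{pmatrix},\qquad A_a=I-T. \tag{5}$$
If $\mathcal H=\mathcal F$, take $T=0$. We identify a matrix $A$ with the operator whose kernel is $e'(y)Ae(x)$, so that $\ell_A=|Ae|^2$.

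**Lemma 2.** *The matrix $A_a$ is non-singular and minimizes $E_q[\ell_A/a]$ over $A\in\mathcal A$. The minimum is*
$$E_q[s/a]-2\,\mathrm{tr}(G-N_{22})=\Phi(a). \tag{6}$$

The procedure associated with $a$ has three steps.

1. Put $r=|A_ae|^2/\{a\,\Phi(a)\}$. Draw $x_1,\dots,x_n$ independently from the density $rq$, and form $\hat M=n^{-1}\sum_i e(x_i)e'(x_i)/r(x_i)$. Repeat the draw until $\|\hat M-I\|\le1/2$. No labels are used in this step.
2. Obtain the $n$ labels. Regress them on $e(x_i)$ with weights $1/r(x_i)$, obtaining $\hat\beta$.
3. Predict by $\hat\mu(x)=e'(x)\{I-(1-n^{-1/2})T\}\hat\beta$.

**Theorem 1.** *Define*
$$V_*=\inf_{a\in\mathcal S}L(a)\,\Phi(a).$$

*(i) For each $a\in\mathcal S$ there are constants $C$ and $n_0$, depending only on $a$, $f$ and $q$, such that the procedure above satisfies*
$$\mathrm{IMSE}(\mu)\le\|\psi\|^2+\frac{\Phi(a)}n\Big\{\sigma^2E_q[a]+\|\psi\|^2\sup_xa(x)\Big\}+\frac{C(\sigma^2+\|\psi\|^2)}{n^{3/2}} \tag{7}$$
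*for all $n\ge n_0$ and all $\mu\in L^2(q)$, where $\psi=\Pi\mu$.*

*(ii) Under (2), the minimax risk over all procedures is*
$$R_n=\tau_n^2+\frac{V_*}{n}+o\Big(\frac1n\Big).$$

*(iii) We have $V_*=\inf_{A\in\mathcal A}\mathcal V(\ell_A)$. If $\tau>0$, this infimum is attained at some $A_*$. There are then $a_j\in\mathcal S$ with $L(a_j)\Phi(a_j)\to V_*$ whose sampling densities converge in total variation to*
$$p_*(x)\propto\max\big\{\sigma\sqrt{\ell_*(x)},\,k\,\ell_*(x)\big\}\,q(x),$$
*where $\ell_*=\ell_{A_*}$ and $k$ is given by Lemma 1 for $\ell=\ell_*$.*

**Remark 3.1.** The minimax density has the shape found by NWZ, with a generalized leverage in place of $s$. As in their theorem, the choice of $a$ involves $\sigma$ and $\tau$ only through $\nu$. The value $V_*$ is attained by letting $a$ change sufficiently slowly with $n$.

**Remark 3.2.** The leading term of (7) is $\|\psi\|^2$, the error of the best member of the model. Hence the gain is not bought by predicting poorly when the misspecification is smaller than $\tau_n$.

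### 3.2. Solution to Q2): predictors within the model

**Theorem 2.** *Assume (2).*

*(i) $R_n^0=\tau_n^2+V_0/n+o(1/n)$.*

*(ii) $V_*\le V_0$, with equality if and only if every component of $f/a_s$ belongs to $\mathcal F$.*

*(iii) If the distribution of $s(x)$ under $q$ has no atoms, then*
$$V_*<V_0\quad\Longleftrightarrow\quad \nu<1-\frac{\operatorname{ess\,inf}s}{d}.$$

**Remark 3.3.** The threshold in (iii) is the one at which Azriel (2023) found that the NWZ density becomes proportional to $sq$. So, for continuously distributed leverage, the NWZ procedure is asymptotically minimax among all procedures exactly when it is pure leverage sampling. Otherwise one additional regressor already gives a strict improvement; see (A.6).

**Remark 3.4.** Bound (7) also applies when $\tau_n$ is of order $n^{-1/2}$. It then improves on the solution to NWZ's second problem, unless the components of $f/\sqrt s$ lie in $\mathcal F$. We do not determine the minimax constant in that regime. Our lower bounds use the fact that $q$ is a density, and they do not cover a fixed finite population.

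## 4. COMPUTATIONAL ISSUES AND EXAMPLES

For a given $a$, the procedure depends on $q$ only through the second moment matrices of $f$ on the strata. It requires one matrix square root and one weighted regression. The minimization over $a$ is in general numerical, but every choice of $a$ carries the guarantee (7). In both examples we take $\sigma^2+\tau^2=1$.

### 4.1. Straight line regression

Let $q$ be uniform on $[-1,1]$ and $f(x)=(1,\sqrt3x)'$. By Theorem 2, $V_*<V_0$ exactly when $\nu<1/2$.

Take $a=1/3$ for $|x|\le1/2$ and $a=1$ elsewhere. By symmetry, (6) splits into one term for each regressor. A regressor having a fraction $u$ of its squared norm on the inner stratum contributes $7-2u-2\sqrt{9-8u}$. The two fractions are $1/2$ and $1/8$, so
$$V_*\le L(a)\Phi(a)=\frac{2+\nu}{3}\Big(\frac{51}4-2\sqrt5-4\sqrt2\Big).$$
Table 1 compares this with passive least squares and with $V_0$, computed from Lemma 1. For $\nu=0.1$ the two branches of $\omega_s$ meet at $|x|=2/3$.

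TABLE 1: Coefficient of $1/n$ in the maximum IMSE.

| $\nu$ | Passive | NWZ ($V_0$) | Theorem 1, two strata |
|---|---|---|---|
| 0 | 2.000 | 1.905 | 1.747 |
| 0.1 | 2.200 | 1.952 | 1.835 |

At $\nu=0$, two strata already give more than two and a half times the gain of NWZ over passive learning.

### 4.2. The improvement is unbounded

Let $0<\nu<1$. Let $\phi_1$ and $\phi_2$ be the indicators of a set of probability $\nu$ and of its complement, each scaled to unit norm. Take $d=1$ and
$$f=\phi_1\cos\vartheta+\phi_2\sin\vartheta,\qquad \sin^2\vartheta=\sqrt\nu,\qquad 0<\vartheta<\pi/2.$$
Lemma 1 with $\omega=\sigma$ gives $V_0\ge(1-\nu)^2\sqrt\nu$.

Let $A$ vanish on the orthogonal complement of $\phi_1,\phi_2$, with
$$A\phi_1=\phi_1+\phi_2\sin\vartheta,\qquad A\phi_2=(1-\cos\vartheta)\phi_2.$$
Then $I-A$ annihilates $f$ and maps the unit function $\phi_2\cos\vartheta-\phi_1\sin\vartheta$ to $\phi_2$. Hence $A\in\mathcal A$, and $\sqrt{\ell_A}\le\sqrt2\,\phi_1+\sqrt\nu\,\phi_2$.

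Every $\omega\in\Omega$ has $E_q[\omega\phi_1]\le\sqrt{2\nu}$ and $E_q[\omega\phi_2]\le1$. Therefore $V_*\le9\nu$, and
$$\frac{V_0}{V_*}\ge\frac{(1-\nu)^2}{9\sqrt\nu}\to\infty\qquad\text{as }\nu\to0 .$$

## APPENDIX

*Proof of Lemma 1.* For $\omega\in\Omega$ and $a>0$, the Cauchy–Schwarz inequality gives
$$\big(E_q[\omega\sqrt\ell]\big)^2\le E_q[\omega^2a]\,E_q[\ell/a]\le L(a)\,E_q[\ell/a].$$
The root $k$ exists by continuity, and $\omega_\ell\in\Omega$. Clearly $E_q[\ell/a_\ell]=1$. If $\tau>0$, then $a_\ell\le S/k$, with equality wherever $\omega_\ell>\sigma$. Hence in all cases $L(a_\ell)=E_q[\omega_\ell^2a_\ell]=S^2$.

Now round $\min(a_\ell,j)$ up to a positive multiple of $1/j$. The result $a_j\in\mathcal S$ satisfies $L(a_j)\le S^2+(\sigma^2+\tau^2)/j$ and $E_q[\ell/a_j]\le1+E_q[\ell]/j$. So $\mathcal V(\ell)\le S^2$, and all the assertions follow. ■

*Proof of Lemma 2.* The quantity $E_q[\ell_A/a]$ is the squared Hilbert–Schmidt norm of the operator $u\mapsto A(a^{-1/2}u)$. Multiplication by $a^{-1/2}$ commutes with the projection $P_{\mathcal H}$ onto $\mathcal H$. So replacing $A$ by $P_{\mathcal H}AP_{\mathcal H}$, which is again in $\mathcal A$, cannot increase this quantity.

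It thus suffices to minimize $\mathrm{tr}(ANA')$ over matrices with $I-A=(0,Z)$ and $Z'Z\preceq I$. Write $T=(0,Z_0)$. Then $Z_0'Z_0=I$, and $Z_0G$ is the second block column of $N$. Since the square root is operator monotone, $B=G-N_{22}\succeq0$. Expansion gives
$$\mathrm{tr}(ANA')=\mathrm{tr}N_{11}-2\,\mathrm{tr}B+\mathrm{tr}\{(Z-Z_0)G(Z-Z_0)'\}+\mathrm{tr}\{B(I-Z'Z)\}.$$
The last two terms are non-negative and vanish at $Z=Z_0$. As $\mathrm{tr}N_{11}=E_q[s/a]$, the minimum is the left side of (6).

For positive $\alpha$ and $\beta$ we have $\int_0^\infty\log\{(\alpha^2+t^2)/(\beta^2+t^2)\}\,dt=\pi(\alpha-\beta)$. Applying this to the eigenvalues,
$$\pi\,\mathrm{tr}B=\int_0^\infty\log\frac{\det(G^2+t^2I)}{|\det(N_{22}+\mathrm itI)|^2}\,dt .$$
Jacobi's identity states that $\det F_{22}=\det F\cdot\det(F^{-1})_{11}$ for non-singular $F$. Apply it to $F=N^2+t^2I$, whose lower right block is $G^2+t^2I$, and to $F=N+\mathrm itI$. The factors $\det F$ cancel in the ratio. Since $N$ represents multiplication by $1/a$ on $\mathcal H$, the two blocks $(F^{-1})_{11}$ are the matrices in (4). This proves (6).

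Finally, suppose that $Tu=u$, with $u=(u_1,u_2)$. Then $|u|=|Z_0u_2|=|u_2|$, so $u_1=0$. Also $Z_0'u=u_2$, that is, $N_{22}u_2=Gu_2$. Since
$$|Gu_2|^2=|N_{22}u_2|^2+|N_{12}u_2|^2,$$
we get $N_{12}u_2=0$. Thus $Nu=(0,Gu_2)$ and $TNu=Z_0Gu_2=Nu$.

The null space of $A_a$ is therefore invariant under $N$ and orthogonal to $\mathcal F$. It is then orthogonal to every product of a regressor with a polynomial in $1/a$. These products span $\mathcal H$, so the null space is trivial. ■

*Proof of Theorem 1(i).* By Lemma 2, $rq$ is a density and $|e|^2/r$ is bounded. Write $\mu=e'\beta+\psi_2$ with $\psi_2\perp\mathcal H$. Then
$$|T\beta|^2+\|\psi_2\|^2\le\|\psi\|^2.$$
Put $\varsigma^2=\sigma^2+\|\psi\|^2$. Constants below depend only on $a$, $f$ and $q$.

First consider a single draw, without repetition. Set
$$\Delta_i=\frac{e(x_i)e'(x_i)}{r(x_i)}-I,\qquad Z_i=\frac{e(x_i)\{\psi_2(x_i)+\varepsilon_i\}}{r(x_i)},$$
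with averages $\bar\Delta$ and $\bar Z$. The pairs $(\Delta_i,Z_i)$ are independent and centred, $\Delta_i$ is bounded, and $\mathbb E|Z_i|^2\le C\varsigma^2$. By Chebyshev's inequality, the event $\mathcal E=\{\|\bar\Delta\|\le1/2\}$ has probability $1-O(1/n)$.

In the expansion of $\mathbb E[\mathrm{tr}(\bar\Delta^2)|\bar Z|^2]$, any term in which some index occurs only once vanishes. At most $3n^2$ terms remain, each at most $C\varsigma^2/n^4$. Hence this expectation is $O(\varsigma^2/n^2)$.

On $\mathcal E$ we have $\hat\beta-\beta=\hat M^{-1}\bar Z$. Both on and off $\mathcal E$,
$$|1_{\mathcal E}(\hat\beta-\beta)-\bar Z|\le2\|\bar\Delta\|\,|\bar Z| .$$
Let $\delta=n^{-1/2}$ and $\Gamma=(A_a+\delta T)(\hat\beta-\beta)$. It follows that $|\mathbb E[\Gamma\mid\mathcal E]|=O(\varsigma/n)$, and that
$$\mathbb E[|\Gamma|^2\mid\mathcal E]=\mathbb E|A_a\bar Z|^2+O(\varsigma^2n^{-3/2})=\frac{\Phi(a)}nE_q[a(\sigma^2+\psi_2^2)]+O(\varsigma^2n^{-3/2}).$$

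Repeating the draw amounts to conditioning on $\mathcal E$. Therefore
$$\begin{aligned}\mathrm{IMSE}(\mu)&=\|\psi_2\|^2+\mathbb E\big[|\Gamma-(1-\delta)T\beta|^2\mid\mathcal E\big]\\&\le\|\psi_2\|^2+(1+\delta)(1-\delta)^2|T\beta|^2+\mathbb E[|\Gamma|^2\mid\mathcal E]+\delta^{-1}|\mathbb E[\Gamma\mid\mathcal E]|^2 .\end{aligned}$$
Since $(1+\delta)(1-\delta)^2\le1$, this gives (7). ■

*Proof of Theorem 1(iii).* By Lemma 2, both expressions for $V_*$ equal the infimum of $L(a)E_q[\ell_A/a]$ over pairs $(a,A)$.

Let $\mathcal X$ be the set of Hilbert–Schmidt operators $X$ with $E_q[\max(\sigma^2,\ell_X)]\le\sigma^2+\tau^2$. It is convex, closed and bounded, hence weakly compact. We have $\langle X,A\rangle_{HS}\le E_q[\sqrt{\ell_X\ell_A}]$. Lemma 1 then gives
$$\sqrt{\mathcal V(\ell_A)}=\max_{X\in\mathcal X}\langle X,A\rangle_{HS}, \tag{A.1}$$
the maximum being attained by the kernel $K_A(y,x)\,\omega_{\ell_A}(x)/\sqrt{\ell_A(x)}$. So $\mathcal V(\ell_A)$ is weakly lower semicontinuous in $A$. Also $\mathcal V(\ell_A)\ge\tau^2\|A\|_{HS}^2$, and $\mathcal A$ is closed and convex. Hence a minimizer $A_*$ exists when $\tau>0$.

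In that case $a_*=a_{\ell_*}$ is bounded. Choose $a_j\in\mathcal S$ with $a_j\ge a_*$ and $a_j\to a_*$ uniformly. Then $L(a_j)\to V_*>0$ and $\Phi(a_j)\le E_q[\ell_*/a_j]\le1$. By the definition of $V_*$, it follows that $\Phi(a_j)\to1$.

The operator $A_{a_j}$ minimizes a squared Hilbert norm over the convex set $\mathcal A$. The projection inequality gives
$$E_q[\ell_{A_*-A_{a_j}}/a_j]\le E_q[\ell_*/a_j]-\Phi(a_j)\to0 .$$
Also $\ell_*/a_j\to\ell_*/a_*$ in $L^1(q)$, by dominated convergence. So the sampling ratios $\ell_{A_{a_j}}/\{a_j\Phi(a_j)\}$ converge in $L^1(q)$ to $\ell_*/a_*=p_*/q$. ■

The lower bound rests on two further lemmas. From now on, $e=(e_1,\dots,e_M)'$ is any orthonormal system, and $b=(b_1,\dots,b_M)'$ is any vector of functions in $L^2(q)$. Put
$$W=E_q[(\Pi b)(\Pi b)'],\qquad v=(|b|^2-\sigma^2)_+,\qquad D(e,b)=E_q[e'b]-\mathrm{tr}\,W^{1/2}.$$
Call $b$ *feasible* if it takes finitely many values and $E_q[v]\le c\tau^2$ for some $c<1$.

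**Lemma 3.** *The supremum of $D(e,b)$, over $M$, $e$ and feasible $b$, is at least $\sqrt{V_*}$.*

*Proof.* By the theorem of Sion (1958), supremum and infimum may be exchanged for a separately continuous bilinear form on a product of convex sets, one of which is compact. Applied to (A.1), it gives $X\in\mathcal X$ with
$$\langle X,A\rangle_{HS}\ge\sqrt{V_*}\qquad\text{for all }A\in\mathcal A.$$
Take a singular value decomposition $X\Pi=\sum_j\lambda_j\langle u_j,\cdot\rangle w_j$, with $\lambda_j$ positive and non-increasing, so that $u_j\perp\mathcal F$. Fix $m$. If the rank is finite, let $m$ be the rank and put $\lambda_j=0$ for $j>m$.

Let $\mathcal K$ be spanned by $\mathcal F$ and the $u_j,w_j$ with $j\le m$. Put $F=P_{\mathcal K}X\Pi P_{\mathcal K}$, and let $O$ be the partial isometry in the polar decomposition of $F$. It vanishes on $\mathcal F$, so $P_{\mathcal K}-O\in\mathcal A$. With $\|\cdot\|_1$ the trace norm, we obtain
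$$\sqrt{V_*}\le\langle X,P_{\mathcal K}-O\rangle_{HS}=\sum_{i\le d}\langle f_i,Xf_i\rangle+\mathrm{tr}F-\|F\|_1 .$$
Write $F=\sum_{j\le m}\lambda_j\langle u_j,\cdot\rangle w_j+F_1$. The operator $F_1$ annihilates $u_1,\dots,u_m$, and its range is orthogonal to $w_1,\dots,w_m$. Hence $\|F\|_1=\sum_{j\le m}\lambda_j+\|F_1\|_1$. Since $\mathrm{tr}F_1\le\|F_1\|_1$,
$$\sqrt{V_*}\le\sum_{i\le d}\langle f_i,Xf_i\rangle+\sum_{j\le m}\lambda_j\langle u_j,w_j\rangle-\sum_{j\le m}\lambda_j . \tag{A.2}$$

Now let $e=(f_1,\dots,f_d,u_1,\dots,u_m)'$ and $b_i=X^*e_i$. The first two sums in (A.2) add up to $E_q[e'b]$. The matrix $W$ is a compression of $X\Pi X^*$ to $m+d$ dimensions, so
$$\mathrm{tr}\,W^{1/2}\le\sum_{j\le m+d}\lambda_j.$$
Thus $D(e,b)\ge\sqrt{V_*}-d\lambda_{m+1}$, and $\lambda_{m+1}$ can be made arbitrarily small.

By Bessel's inequality $|b|^2\le\ell_X$ almost everywhere, so $E_q[v]\le\tau^2$. Approximate $b$ in $L^2(q)$ by a finitely valued vector of no greater pointwise length, and multiply it by a constant slightly below one. The result is feasible, and $D(e,\cdot)$ is continuous on $L^2(q)$. ■

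**Lemma 4.** *Let the errors be normal, and let $b$ take finitely many values. Let $z\in\mathbb R^M$ have a compactly supported $C^1$ density $g$, with $\mathcal I(g)=\int|\nabla g|^2/g<\infty$. Suppose that $z'Wz+E_q[v]<\tau_n^2$ on the support of $g$. Then every procedure satisfies*
$$\sup_\mu\mathrm{IMSE}(\mu)-\tau_n^2\ \ge\ \frac{(E_q[e'b])^2}{n+\mathcal I(g)}-\mathbb E[z'Wz], \tag{A.3}$$
*the supremum being over (1). If $\hat\mu\in\mathcal F$ and $e=f$, the last term may be omitted.*

*Proof.* Denote the left side of (A.3) by $\rho$, and assume that it is finite. The sample size $n$ is fixed throughout.

*Step 1: unused misspecification can be hidden.* We claim that
$$\mathrm{IMSE}(\mu)\le\rho+\|\Pi\mu\|^2\qquad\text{whenever }\|\Pi\mu\|\le\tau_n. \tag{A.4}$$
This is clear if $\|\Pi\mu\|=\tau_n$. Otherwise take $c^2<\tau_n^2-\|\Pi\mu\|^2$. Let $\phi_1,\phi_2,\dots$ be the normalized indicators of disjoint sets of positive probability. They tend weakly to zero, so $\mu+c\phi_l$ satisfies (1) for large $l$.

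Run the procedure on $\mu$ and on each $\mu+c\phi_l$, with the same seed and errors. The run on $\mu$ visits at most $n$ of the sets, so the outputs agree for all large $l$. Fatou's lemma gives
$$\rho+\tau_n^2\ge\mathbb E\lim_l\|\hat\mu-\mu-c\phi_l\|^2=\mathrm{IMSE}(\mu)+c^2.$$
Letting $c^2$ increase to its bound proves (A.4).

*Step 2: the prior.* Partition $\chi$ into finitely many cells of probability at most $\eta$, on each of which $b$ is constant. Let $\xi$ be constant on each cell. Its values there are $N(0,v)$ variables, independent of each other and of $z$. Put $\mu=z'b+\xi$.

With $\bar v=\max v$, for each $u\in L^2(q)$ we have
$$\mathbb E\langle u,\xi\rangle^2\le\eta\bar v\|u\|^2,\qquad \mathbb E\|\xi\|^2=E_q[v],\qquad\mathrm{var}\|\xi\|^2\le2\eta\bar v^2,\qquad\mathbb E\,E_q[\xi^4]\le3\bar v^2 .$$
Fix a small $\delta>0$. Let $\mathcal G$ be the event that $\|\xi\|\le\tau_n$ and that
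$$\|\Pi(z'b+\xi)\|^2\le z'Wz+E_q[v]+\delta$$
for all $z$ in the support of $g$. This event depends only on $\xi$, and its probability tends to one as $\eta\to0$. On $\mathcal G$ the function $\mu$ satisfies (1), and it lies in a ball about zero whose radius does not depend on $\eta$.

Let $\tilde\mu$ be the projection of $\hat\mu$ onto that ball. Use (A.4) on $\mathcal G$, and the fourth moment bound off $\mathcal G$. As $\eta\to0$,
$$\mathbb E\|\tilde\mu-\mu\|^2\le\rho+\mathbb E[z'Wz]+E_q[v]+\delta+o(1).$$

The likelihood does not involve the values of $\xi$ on unvisited cells, so these have conditional mean zero given the seed and the data. The visited cells have probability at most $n\eta$, so the part of $\xi$ on them has squared norm at most $(n\eta\,E_q[\xi^4])^{1/2}$. Hence $\mathbb E\langle\tilde\mu,\xi\rangle\to0$. Also $\mathbb E\langle z'b,\xi\rangle=0$. Expanding the square,
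$$\mathbb E\|\tilde\mu-z'b\|^2\le\rho+\mathbb E[z'Wz]+\delta+o(1). \tag{A.5}$$

*Step 3: the information inequality.* Integrate out $\xi$, and condition on $z$, the seed and $Y_1,\dots,Y_{i-1}$. Suppose that the cell of $x_i$ has already been sampled $j\ge0$ times, with average response $\bar Y$. Put $\gamma=\sigma^2/(\sigma^2+jv)\in(0,1]$, where $v$ and $b$ are evaluated at $x_i$.

Then $Y_i$ is normal, with mean $\gamma z'b+(1-\gamma)\bar Y$ and variance $\sigma^2+\gamma v$. Its score with respect to $z$ has conditional mean zero, and conditional mean squared length
$$\frac{\gamma^2|b|^2}{\sigma^2+\gamma v}\le\frac{|b|^2}{\sigma^2+v}\le1 .$$
Let $\Lambda$ be the sum of these $n$ scores and $\nabla\log g(z)$. The summands are orthogonal, so $\mathbb E|\Lambda|^2\le n+\mathcal I(g)$.

The vector $E_q[e\tilde\mu]$ is a bounded function of the seed and the data. Integration by parts in $z$ therefore gives
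$$\mathbb E\big[\Lambda'\,E_q[e(\tilde\mu-z'b)]\big]=E_q[e'b].$$
By the Bessel and Cauchy–Schwarz inequalities,
$$\mathbb E\|\tilde\mu-z'b\|^2\ge\mathbb E\big|E_q[e(\tilde\mu-z'b)]\big|^2\ge\frac{(E_q[e'b])^2}{n+\mathcal I(g)} .$$
Combine this with (A.5), and let $\eta\to0$ and then $\delta\to0$. This proves (A.3).

If $\hat\mu\in\mathcal F$, then (A.4) says that $\mathbb E\|\hat\mu-P\mu\|^2\le\rho$ for each $\mu$ in (1). Since $\mathbb E\|P\xi\|^2\to0$, the truncation of Step 2 now gives $\mathbb E\|\tilde\mu-P(z'b)\|^2\le\rho+o(1)$. For $e=f$ the left side is the middle term of the last display, which proves the final assertion. ■

*Proof of Theorem 1(ii).* Part (i) gives $\limsup n(R_n-\tau_n^2)\le L(a)\Phi(a)$ for every $a\in\mathcal S$. Hence the upper limit is at most $V_*$.

For the lower bound, fix $e$, a feasible $b$, and $\kappa,\delta>0$. Choose a compactly supported $C^1$ density on $\mathbb R$ whose second moment and Fisher information are both at most $1+\delta$. The standard normal density, multiplied by the square of a wide smooth cutoff and renormalized, will do. Let $\zeta_1,\dots,\zeta_M$ be independent with this density.

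Let $t_1,\dots,t_M$ be the eigenvalues of $W^{1/2}+\delta I$. In a corresponding orthonormal eigenbasis, put $z_j=\zeta_j\sqrt{\kappa/(nt_j)}$. With $J=(1+\delta)\sum_jt_j$, we have
$$\mathbb E[z'Wz]\le\kappa J/n,\qquad\mathcal I(g)\le nJ/\kappa.$$
On the support of $g$ we have $z'Wz=O(1/n)$. By (2) and the feasibility of $b$, Lemma 4 therefore applies for all large $n$.

Use the inequality $x^2/y\ge2cx-c^2y$ with $c=\kappa/n$. Then (A.3) yields
$$n(R_n-\tau_n^2)\ge2\kappa\big(E_q[e'b]-J\big)-\kappa^2 .$$
Letting $n\to\infty$ and then $\delta\to0$ gives
$$\liminf n(R_n-\tau_n^2)\ge2\kappa D(e,b)-\kappa^2.$$
By Lemma 3 the lower limit is at least $2\kappa\sqrt{V_*}-\kappa^2$. The supremum of this over $\kappa>0$ is $V_*$. ■

*Proof of Theorem 2.* Put $b^0=\omega_sf/\sqrt s=\sqrt{V_0}\,f/a_s$. Then $|b^0|=\omega_s$ and $E_q[f'b^0]=\sqrt{V_0}$.

(i) For $a\in\mathcal S$, the proof of Theorem 1(i) applies with $e=f$, $T=0$ and $r\propto s/a$. It gives (7) with $E_q[s/a]$ in place of $\Phi(a)$, for a predictor in $\mathcal F$. By (3), this proves the upper bound.

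For the lower bound, approximate $b^0$ by a feasible $b$, as at the end of the proof of Lemma 3. Let $z=c\tau_n\zeta$, where $\zeta$ has a fixed compactly supported $C^1$ density of finite information. For small $c>0$, Lemma 4 applies for all large $n$, and $\mathcal I(g)=O(\tau_n^{-2})=o(n)$. Its final assertion gives $\liminf n(R_n^0-\tau_n^2)\ge(E_q[f'b])^2$, which is arbitrarily close to $V_0$.

(ii) Since $P\in\mathcal A$, we have $V_*\le V_0$. Suppose that the components of $b^0$ lie in $\mathcal F$. Every $A\in\mathcal A$ fixes them, so by Bessel's inequality and Lemma 1,
$$\sqrt{V_0}=\sum_j\langle f_j,Ab^0_j\rangle\le E_q\big[|b^0|\sqrt{\ell_A}\big]\le\sqrt{\mathcal V(\ell_A)} .$$
Hence $V_*=V_0$.

Suppose instead that $\Pi(f_j/a_s)\ne0$ for some $j$. Let $h$ be the function $\Pi\{f_j\min(1/a_s,K)\}$, scaled to unit norm. For large $K$ we have $\alpha=E_q[hf_j/a_s]>0$. Since $|h|$ is bounded by a multiple of $\sqrt s$, the quantity $\beta=E_q[h^2/a_s]$ is finite. Define
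$$Au=Pu+\langle h,u\rangle\{(1-\cos\epsilon)h-f_j\sin\epsilon\}.$$
Then $I-A$ annihilates $\mathcal F$, maps $h$ to $h\cos\epsilon+f_j\sin\epsilon$, and fixes every function orthogonal to $\mathcal F$ and $h$. So $A\in\mathcal A$, and
$$\ell_A=s-2f_jh\sin\epsilon+2(1-\cos\epsilon)h^2.$$
Choose $\epsilon=\arctan(\alpha/\beta)$. By Lemma 1,
$$V_*\le L(a_s)E_q[\ell_A/a_s]=V_0\Big\{1-2\big(\sqrt{\alpha^2+\beta^2}-\beta\big)\Big\}<V_0 . \tag{A.6}$$

(iii) If $V_*=V_0$, then by (ii) the number $1/a_s(x)$ is an eigenvalue of one fixed matrix for almost every $x$. So $a_s$ takes at most $d$ values. On the set $\{k^2s<\sigma^2\}$ it is proportional to $\sqrt s$, and since $s$ has no atoms this set is null. The equation for $k$ then reads $k^2d=\sigma^2+\tau^2$. Hence $s\ge(1-\nu)d$ almost everywhere.

Conversely, suppose that $s\ge(1-\nu)d$ almost everywhere. As $s$ has mean $d$ and is not constant, $\nu>0$. Then $k^2=(\sigma^2+\tau^2)/d$ solves the equation for $k$, the function $a_s$ is constant, and $V_*=V_0$ by (ii). ■
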